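\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathsf V}
\newcommand{\Ir}{\mathcal I}
\newcommand{\Hr}{\mathcal H}
\newcommand{\Rm}{R^{\rm mem}}
\newcommand{\Ri}{R^{\rm info}}

\title{Information Determines Recurrent Behavioral Memory\\ up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many bits must a recurrent policy store to imitate an expert approximately?
For one decision, the answer is essentially the mutual information between code and history.
Under recurrence this can fail: a noisy continuous state may reveal little about the history while each update depends on all of its digits.
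We prove that, for Markov observations, information determines memory at every distortion, up to a factor subpolynomial in the horizon $T$.
Every stochastic recurrent encoder with average information rate $I$ can be replaced by a deterministic recurrent code of average entropy $\exp(O(\log^{2/3}T))\,I/\delta+O(\log T)$, with squared distortion at most $1+\delta$ times larger at every step.
The bound does not depend on alphabet sizes or state dimension, and a randomized version of the code serves all experts at once.
This answers, up to a factor $T^{o(1)}$, the question of Rao and Sinha on compressing a streaming computation to its cumulative information.
A closed-loop version controls the probability of any mistake during an episode.
For non-Markov observations an additive environment term appears, and it is necessary: when a cue is displayed twice, one bit of information can correspond to $\Omega(T)$ bits of memory.
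\end{abstract}

\section{Introduction}
A rate reported for an approximate recurrent imitator invites three questions: \emph{Can the information in its state be converted into stored bits? Does the conversion survive when the policy acts? Which environments break it?}

\citet{li2026} determine the least recurrent memory that reproduces an expert exactly. At positive distortion they prove an instantaneous lower bound, which vanishes while the expert waits, and leave the recurrent frontier open. They also report that the information bound of a continuous bottleneck cannot be compared with the entropy of a discrete code. Both gaps call for a coding theorem for recurrent encoders.

Suppose a robot senses $T$ independent left or right displacements and must finally turn toward their sum. An accumulator that starts from a random offset of order $\sqrt T$ usually turns correctly, and its state holds $O(1)$ bits of information about the history. Yet it works only because each addition is exact. Re-encoding the state at its information rate injects fresh noise as large as the offset, and a recurrent code would have to do so $T$ times. \textbf{A recurrent encoder can reuse its noise, whereas repeated compression accumulates it.}

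We show that this accumulation costs only a factor $T^{o(1)}$, for every encoder driven by Markov observations. The main step cuts an encoder at a chosen time so that the two halves \emph{share} its noise instead of each inheriting all of it. Cutting recursively spreads the noise over the steps, after which every step can be compressed. Section~\ref{sec:theory} states this theorem. Section~\ref{sec:when} extends it to closed-loop control and shows that re-observation can separate information from memory completely.

\section{Recurrent memory at nonzero distortion}\label{sec:theory}
\subsection{The two frontiers}
Observations $O_1,\dots,O_T$ and actions take finitely many values, $T\ge2$, and logarithms are binary. Until \S\ref{sec:loop}, actions do not affect observations and the history is $H_t=O_{1:t}$. The expert's action distribution $\pi_{E,t}$ is a probability vector that may depend arbitrarily on $H_t$. Write
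\[
\V(Y\mid Z)=\E\,\big|Y-\E[Y\mid Z]\big|^2
\]
for the least mean squared Euclidean error in predicting $Y$ from $Z$.

\begin{definition}[Encoders and realizations]
A recurrent encoder has an initial state $C_0$ independent of the observations and updates $C_t\sim p_t(\cdot\mid C_{t-1},O_t)$ on arbitrary standard Borel spaces. A realization $W$ is an encoder with a fixed initial state and deterministic updates. Their information rate and memory rate are
\[
\Ir(C)=\frac1T\sum_{t=1}^T I(C_t;H_t\mid O_t),\qquad
\Hr(W)=\frac1T\sum_{t=1}^T H(W_t\mid O_t).
\]
The distortion of an encoder at step $t$ is $\V(\pi_{E,t}\mid C_t,O_t)$.
\end{definition}

\begin{definition}[Frontiers]
For $D=(D_1,\dots,D_T)$, let $\Ri(D)$ be the infimum of $\Ir(C)$ over encoders with distortion at most $D_t$ at every step $t$. Let $\Rm(D)$ be the minimum of $\Hr(W)$ over realizations under the same constraints.
\end{definition}

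The first frontier is a recurrent information bottleneck. The second counts bits: within one bit, $H(W_t\mid O_t)$ is the expected length of an optimal prefix code for the state given the observation. As in \citet{li2026}, the code is the only temporal carrier and the current observation is free. We require one realization for the whole episode and average its rate, as their training objective does. We do not feed expert actions to the update, since an inexact imitator could copy them.

\subsection{From information to memory}
Throughout, $\Lambda(T)=\exp(c\log^{2/3}T)=T^{o(1)}$, where the absolute constant $c$ may change between statements. Constants in $O(\cdot)$ are also absolute.

\begin{theorem}[Recurrent coding theorem]\label{thm:main}
If the observations form a Markov chain, then for every expert, every $D$ and every $0<\delta\le1$,
\[
\Ri(D)\le\Rm(D),\qquad
\Rm\big((1+\delta)D\big)\le\frac{\Lambda(T)}{\delta}\,\Ri(D)+O(\log T).
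\]
\end{theorem}

The chain may be time-inhomogeneous and need not mix. The hypothesis restricts how observations are generated and says nothing about what the expert remembers. It includes independent streams and tasks in which cues are shown once and used after a delay.

The construction behind the upper bound never consults the expert.

\begin{theorem}[One code for all experts]\label{thm:universal}
Let the observations be Markov. For every encoder $C$ and $0<\delta\le1$ there are realizations $W^\xi$, indexed by a random seed $\xi$ independent of the observations, such that $\E_\xi\Hr(W^\xi)\le\Lambda(T)\,\Ir(C)/\delta+5$ and
\[
\E_\xi\,\V\big(f\mid W^\xi_t,O_{t:T}\big)\le(1+\delta)\,\V\big(f\mid C_t,O_{t:T}\big)
\]
for every step $t$ and every function $f$ of $O_{1:T}$.
\end{theorem}

For independent inputs, the conditioning on the current observation can be removed.

\begin{corollary}[Streaming compression]\label{cor:stream}
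Let $X_1,\dots,X_T$ be independent, let $f(X_{1:T})\in\{\pm1\}$, and let $C$ be an encoder with $\frac1T\sum_tI(C_t;X_{1:t})=I$. Some realization $W$ satisfies
\[
\frac1T\sum_tH(W_t)\le\Lambda(T)\,I+O(\log T),\qquad \V(f\mid W_T)\le2\,\V(f\mid C_T).
\]
In particular, if $C_T$ determines $f$ with error probability $\varepsilon$, then $W_T$ does so with error probability at most $4\varepsilon$.
\end{corollary}

\subsection{Why recurrence is harder}
One-shot channel simulation \citep{harsha2010,li2018} implements an update with about $I(C_t;C_{t-1}\mid O_t)$ bits. This \emph{local rate} charges for the noise already in the state. It is infinite for an accumulator with a continuous offset. Our task is to build a new encoder whose local rate is close to the information rate of the old one.

\emph{Proof idea.} Call the variance of a readout given the observations its \emph{noise}. To cut the episode at time $m$, consider the random walk that alternately resamples the history given the code and the code given the history. The information between its start and its position after $n$ steps decreases in $n$. By a harmonic-sum argument, some step loses very little of it.

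Let $a$ be the expected readout given the code at time $m$, and let $w$ be its average after that many steps of the walk. Independent endpoints of the walk determine $w$ accurately and add little information to the history. We ask the first half of the episode to produce $w$, and we reveal the endpoints to the second half. The first half then bears the noise of $w$, and the second inherits essentially that of $a-w$. A spectral inequality shows that these two noises sum to at most the noise of $a$.

With a parameter $q$, each level of cuts multiplies total noise and total information by $1+O(1/q)$. The mismatch between $a$ and $w$ costs a factor $e^{q^2}$, which does not compound across levels. After $O(\log T)$ levels all pieces have length one, where local rate and information rate can be made equal. Errors from different pieces are sums of forward and backward martingale differences, so they add in squares when the pieces are joined. Balancing $q^2$ against $(\log T)/q$ gives $\Lambda(T)$. Appendix~\ref{app:main} contains the full argument.

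\section{When does information count as memory?}\label{sec:when}
\subsection{Non-Markov observations and re-observation}
An \emph{environment summary} is a statistic $Z_t=z_t(Z_{t-1},O_t)$, with $Z_0$ fixed, such that the law of $O_{t+1}$ given $H_t$ depends only on $(O_t,Z_t)$. Every process has one, and it does not depend on the expert.

\begin{corollary}[General observations]\label{cor:general}
For every observation process, environment summary, expert, $D$ and $0<\delta\le1$,
\[
\Rm\big((1+\delta)D\big)\le\frac1T\sum_tH(Z_t\mid O_t)+\frac{\Lambda(T)}{\delta}\,\Ri(D)+O(\log T).
\]
\end{corollary}

In the worst case, the added term is necessary up to a constant factor.

\begin{proposition}[A repeated cue separates the frontiers]\label{prop:sep}
For $n\ge8$ and $T=5n$ there is a task with three observations, two actions and an environment summary of at most $n$ bits, such that $\Ri(0)\le1$ but $\Rm(D)\ge n/40$ whenever $D_T\le1/4$.
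\end{proposition}

The encoder in this example hides one cue under a random mask and cancels the mask's effect when another cue is displayed again. Re-observation lowers the exact memory requirement in \citet{li2026}. Proposition~\ref{prop:sep} shows that it can lower information much further, so a small mutual information does not certify a small memory in such tasks.

\subsection{Closed-loop imitation}\label{sec:loop}
Now let $O_t\sim P_t(\cdot\mid O_{t-1},A_{t-1})$, with alphabets $\mathcal O,\mathcal A$ and fixed $O_0,A_0$. The history is $H_t=(O_{1:t},A_{1:t-1})$, and the expert's action is a deterministic function of it. A recurrent policy draws $C_t$ given $(C_{t-1},O_t,A_{t-1})$ and then $A_t$ given $(C_t,O_t)$. It \emph{fails} if it deviates from the expert at any step. Each policy's rates are taken under its own occupancy.

\begin{theorem}[Closed-loop compression]\label{thm:loop}
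If a stochastic recurrent policy has information rate $I$ and fails with probability $\varepsilon$, then some deterministic recurrent policy fails with probability $O(\varepsilon)$ and has memory rate at most
\[
\Lambda(T)\,\big(I+\log(2|\mathcal O||\mathcal A|)\big).
\]
\end{theorem}

\emph{Proof idea.} Represent the environment by independent random tables and compress the computation of a one-bit random hash of the expert's entire action sequence. A code that predicts this bit must also predict each action when it is due. A maximal inequality controls all steps together, so the failure probability acquires no factor of $T$ (Appendix~\ref{app:loop}).

\subsection{Dependence on the horizon}\label{sec:horizon}
Some growth with $T$ is unavoidable. For uniform signs $X_t$, the accumulator $C_t=G+X_1+\dots+X_t$ with $G\sim\mathcal N(0,\gamma T)$ has $I(C_t;X_{1:t})\le\frac12\log(1+1/\gamma)$. It computes the majority with arbitrarily small constant error when $\gamma$ is a small constant and $T$ is large. \citet{braverman2020} show that every streaming algorithm with such error has $\sum_t\sum_{s\le t}I(W_t;X_s\mid W_{s-1})=\Omega(T\log T)$, and this sum is at most $\sum_tH(W_t)$. Constant information can therefore require $\Omega(\log T)$ memory.

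\section{Related notions of rate}
\textbf{Bottlenecks and recurrent codes.} The information bottleneck \citep{tishby2000} has been applied to prediction, recurrent networks and memory-limited control \citep{marzen2014,dong2019,fox2012}. Its classical coding interpretation lets the encoder see the entire past. Cascade source coding imposes the sequential constraint and studies the resulting accumulation of distortion \citep{cuff2009,yang2016}. Recent work quantifies the cost of that constraint for mean estimation and window counts \citep{wu2026,feng2026}. Theorem~\ref{thm:main} applies to an arbitrary expert in a single episode.

\textbf{Information costs of streaming.} The closest earlier work is that of \citet{rao2016}. They define transitional and cumulative information contents, simulate the first with memory $O(T(I+1))$, and leave open whether the second can be compressed to $O(I+1)$ average memory. Corollary~\ref{cor:stream} achieves this up to $T^{o(1)}$ for computing a function of independent inputs, with memory measured by expected description length. We know of no earlier general bound with sublinear overhead. Later information costs \citep{braverman2020,adenali2022,braverman2024} condition on earlier states and serve to prove lower bounds. That conditioning exposes reused noise, such as the accumulator's offset, which our hypothesis leaves uncharged.

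\textbf{Sources of the method.} Selecting a step of a random walk with a small entropy increment goes back to the entropy method for harmonic functions \citep{kaimanovich1983,benjamini2015}. Estimating a smoothed function from independent samples is the device of \citet{croot2010}. Forward and backward martingale decompositions are due to \citet{lyons1988}; see also \citet{naor2006}. Proposition~\ref{prop:sep} combines register cancellation \citep{benor1992,buhrman2014} with the standard discrepancy bound for inner product \citep{chor1988}. The new steps are the division of noise in Lemma~\ref{lem:noise} and its recursive use over time.

\section{Scope and conclusion}
We do not determine the optimal overhead, which lies between order $\log T$ and $\exp(O(\log^{2/3}T))$. The frontier is therefore characterized up to this factor, not exactly. Distortion is squared error or, in closed loop, episode failure. Memory means average entropy, not codebook size or the description length of the update maps. The construction is an existence proof and gives no efficient learner.

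Within this scope, noise and continuous state save at most a subpolynomial factor over deterministic discrete memory when observations are Markov. When the environment repeats a cue, they can save a linear factor.

\subsection*{Reproducibility statement}
No experiments are used. Beyond textbook probability and information theory, the appendices rely on one published result, stated as Lemma~\ref{lem:sfrl}. The bound of \citet{braverman2020} is used only in \S\ref{sec:horizon}.

\clearpage
\appendix
\noindent\textbf{Guide.} Appendix~\ref{app:main} divides the noise at one time (\ref{app:noise}), cuts the episode into segments (\ref{app:cut}), joins their simulators (\ref{app:join}), and derives Theorems~\ref{thm:main} and~\ref{thm:universal} (\ref{app:finish}). Appendix~\ref{app:cons} proves the remaining statements.

\section{Proofs of the coding theorems}\label{app:main}
\paragraph{Conventions.} Denote the Markov observations by $X_1,\dots,X_T$, let $X_0$ be constant, and write $F_t=X_{t+1:T}$ for the future. We replace $C_t$ by $(X_t,C_t)$, which changes no rate or distortion. Thus $C_t$ determines $X_t$. The norm $\|\cdot\|$ is the $L^2$ norm. We use two elementary facts.
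\begin{itemize}
\item[(F1)] The variables generated up to time $t$ are jointly independent of $F_t$ given $X_t$.
\item[(F2)] If $Y_1,\dots,Y_k$ are independent given $(A,B)$, then $I(A;Y_{1:k}\mid B)\le\sum_jI(A;Y_j\mid B)$.
\end{itemize}
A \emph{target with deadline $u$} is a square-integrable real function $y=y(C_u,F_u)$. For $r\le u$, the function $\Pi_ry=\E[y\mid C_r,F_r]$ is a target with deadline $r$. Each $\Pi_r$ is a contraction. Since $(C_r,F_r)_r$ is a Markov chain, $\Pi_r\Pi_{r'}y=\Pi_ry$ for $r\le r'\le u$.

Fix an integer $q\ge1$ and put $N=\lfloor e^{q^2}\rfloor$.

\subsection{Dividing the noise}\label{app:noise}
\begin{lemma}[Noise division]\label{lem:noise}
Write $(C,F,X)=(C_m,F_m,X_m)$. Let $H$ determine $X$, let $(H,C)$ be independent of $F$ given $X$, and suppose $\iota=I(C;H\mid X)<\infty$. There is a variable $R$, generated from $C$ with fresh randomness, such that
\begin{equation}\label{eq:reveal}
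I(C;R\mid H)\le2\iota/q,
\end{equation}
and for every target $a$ with deadline $m$ there is a target $w$ with deadline $m$ satisfying
\begin{align}
\|a-w\|^2&\le N\,\V(a\mid H,F),\label{eq:close}\\
\V(w\mid H,F)+\V(a\mid H,R,F)&\le(1+1/q)\,\V(a\mid H,F).\label{eq:divide}
\end{align}
\end{lemma}
\begin{proof}
\emph{The walk.} Form the stationary alternating Markov chain
\[
\cdots\to C^{-1}\to H^0\to C^0\to H^1\to C^1\to\cdots,\qquad(H^0,C^0)=(H,C),
\]
whose arrows use the conditional laws of $H$ given $C$ and of $C$ given $H$. All its members determine the same value of $X$, and the chain is independent of $F$ given $X$. Define $Pa=\E[a(C^1,F)\mid C^0,F]$. Then $P=Q^*Q$ for the contraction $Qa=\E[a\mid H,F]$. Hence $P$ is self-adjoint with spectrum in $[0,1]$, and
\[
\mathcal E(a):=\V(a\mid H,F)=\langle a,(1-P)a\rangle .
\]

\emph{The choice of $R$.} For $n\ge1$ let $J_n=I(C^0;C^n\mid X)$. Data processing gives $J_n\le\iota$ and $I(H;C^n\mid X)\ge I(C^{-1};C^n\mid X)=J_{n+1}$. By the chain rule and the Markov property,
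\[
I(C^0;C^n\mid H)=J_n-I(H;C^n\mid X)\le J_n-J_{n+1}.
\]
The right sides sum to at most $\iota$, while $\sum_{n\le N}1/n\ge\ln(N+1)\ge q^2$. Some $n\le N$ therefore satisfies
\[
I(C^0;C^n\mid H)\le\frac{\iota}{nq^2}.
\]
Let $k=2nq$ and let $R=(R_1,\dots,R_k)$ consist of independent draws from the law of $C^n$ given $C^0=C$. Now (F2) gives \eqref{eq:reveal}. Neither $n$ nor $R$ depends on a target.

\emph{The choice of $w$.} Put $w=P^na$. For $\lambda\in[0,1]$,
\[
(1-\lambda^n)^2\le n(1-\lambda),\qquad
\lambda^{2n}+(1-\lambda^n)^2\le1,\qquad
1-\lambda^{2n}\le2n(1-\lambda).
\]
By the spectral theorem, the first inequality gives \eqref{eq:close}, and the second gives
\begin{equation}\label{eq:energy}
\mathcal E(w)+\mathcal E(a-w)\le\mathcal E(a).
\end{equation}
The average $\bar a=\frac1k\sum_ja(R_j,F)$ has mean $w$ given $(H,C,F)$. By the third inequality,
\[
\|w-\bar a\|^2=\tfrac1k\big(\|a\|^2-\|P^na\|^2\big)\le\tfrac{2n}{k}\,\mathcal E(a)=\mathcal E(a)/q.
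\]
Predict $a$ from $(H,R,F)$ by $\bar a+Q(a-w)$. The error is
\[
\big[(a-w)-Q(a-w)\big]+\big[w-\bar a\big].
\]
The first bracket is a function of $(H,C,F)$, so it is orthogonal to the second. Thus $\V(a\mid H,R,F)\le\mathcal E(a-w)+\mathcal E(a)/q$. Together with \eqref{eq:energy}, this proves \eqref{eq:divide}.
\end{proof}

\subsection{Cutting a segment}\label{app:cut}
\begin{definition}[Segment]
A segment $\sigma=(s,t,U)$ consists of times $s<t$ and a context $U$, which is generated from $C_s$ by a kernel and determines $X_s$. Its experiment draws $C_s$ from its marginal law, draws $U$, and continues the observations and the encoder from $C_s$ with fresh randomness. In this experiment put $H_r=(U,X_{s+1:r})$ and
\[
\iota_r(\sigma)=I(C_r;H_r\mid X_r),\qquad
S(\sigma)=\sum_{s<r\le t}\iota_r(\sigma),\qquad
\nu_\sigma(y)=\V(y\mid U,F_s).
\]
We call $\nu_\sigma(y)$ the noise of a target $y$ with deadline in $(s,t]$.
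\end{definition}
The law of $(C_r,F_r)_{r\ge s}$ in this experiment is the original one. The \emph{root} is the segment $(0,T,\text{constant})$. It has $S=T\,\Ir(C)<\infty$.

\begin{lemma}[One cut]\label{lem:cut}
A segment $\sigma=(s,t,U)$ with $t-s\ge2$ and $S(\sigma)<\infty$ can be cut into segments $\sigma'=(s,m,U)$ and $\sigma''=(m,t,U'')$, each of length at most $\frac23(t-s)$, with the following properties.
\begin{itemize}
\item[(a)] $S(\sigma')+S(\sigma'')\le(1+6/q)\,S(\sigma)$.
\item[(b)] For every target $y$ with deadline in $(m,t]$, some target $w$ with deadline $m$ satisfies
\[
\|w-\Pi_my\|^2\le N\nu_\sigma(y),\qquad
\nu_{\sigma'}(w)+\nu_{\sigma''}(y)\le(1+1/q)\,\nu_\sigma(y).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $L=t-s$. At least $L/4$ integers $m$ satisfy $L/3\le m-s\le2L/3$. Choose one that minimizes $\iota_m(\sigma)$, so that $\iota_m(\sigma)\le4S(\sigma)/L$. Apply Lemma~\ref{lem:noise} with $H=H_m$ and set $U''=(H_m,R)$. Given $C_m$, this context is independent of the later observations and states. The experiment of $\sigma''$ is therefore a marginal of the experiment of $\sigma$ extended by $R$.

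(a) For $r\le m$ we have $\iota_r(\sigma')=\iota_r(\sigma)$. For $r>m$,
\[
\iota_r(\sigma'')-\iota_r(\sigma)=I(C_r;R\mid H_r)\le I(C_m;R\mid H_r)=I(C_m;R\mid H_m)\le\frac{8S(\sigma)}{qL}.
\]
The first inequality holds because $R$ and $C_r$ are independent given $(C_m,H_r)$. The next equality follows from (F1). There are at most $2L/3$ such steps, and $16/3\le6$.

(b) Let $a=\Pi_my$, so that $a=\E[y\mid H_m,R,C_m,F_m]$. Since $(H_m,F_m)$ and $(U,F_s)$ determine each other,
\begin{align*}
\nu_\sigma(y)&=\|y-a\|^2+\V(a\mid H_m,F_m),\\
\nu_{\sigma''}(y)&=\|y-a\|^2+\V(a\mid H_m,R,F_m),\\
\nu_{\sigma'}(w)&=\V(w\mid H_m,F_m).
\end{align*}
Take $w$ from Lemma~\ref{lem:noise} and apply \eqref{eq:close} and \eqref{eq:divide}.
\end{proof}

\subsection{Joining the pieces}\label{app:join}
\begin{definition}[Simulator]
A simulator for $\sigma=(s,t,U)$ starts at $W_s=U$. For $s<r\le t$ it draws $W_r$ from $(W_{r-1},X_r)$ with fresh randomness, in such a way that $W_r$ determines $X_r$. It runs inside the experiment of $\sigma$. Its cost is $\sum_{s<r\le t}I(W_r;W_{r-1}\mid X_r)$. It has loss at most $\kappa$ if
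\[
\V(y\mid W_u,F_u)\le\kappa\,\nu_\sigma(y)
\]
for every $u\in(s,t]$ and every target $y$ with deadline $u$.
\end{definition}

A segment of length one has a simulator with cost $S(\sigma)$ and loss at most $2$. Indeed, let $W_t$ be a fresh draw from the law of $C_t$ given $(U,X_t)$. Its cost is $\iota_t(\sigma)$. Given $(U,F_s)$, the variables $y(C_t,F_t)$ and $y(W_t,F_t)$ are independent and identically distributed, so their mean squared difference is $2\nu_\sigma(y)$.

A \emph{round} applies Lemma~\ref{lem:cut} to every current segment of length at least two.

\begin{lemma}[Joining]\label{lem:join}
Let $h\ge1$ rounds cut $\sigma$ into pieces $\sigma_1,\dots,\sigma_K$, and suppose each piece has a simulator with loss at most $\kappa$. Then $\sigma$ has a simulator whose cost is at most the sum of their costs and whose loss is at most $\kappa'$, where
\[
\sqrt{\kappa'}=(1+1/q)^{h/2}\big(2\sqrt\kappa+3h2^h\sqrt N\big).
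\]
\end{lemma}
\begin{proof}
Write $\sigma_i=(t_{i-1},t_i,U_i)$. We have $K\le2^h$, $t_0=s$ and $U_1=U$.

\emph{Construction.} Run the first simulator from $\tilde U_1=U$. When simulator $i<K$ reaches $W_{t_i}$, draw $\tilde C_i$ from the conditional law of $C_{t_i}$ given $W_{t_i}$ in the experiment of $\sigma_i$. Draw $\tilde U_{i+1}$ from $\tilde C_i$ by the context kernel of $\sigma_{i+1}$, and start simulator $i+1$ from it. These draws are part of the update at time $t_i+1$ and are not stored. They preserve $X_{t_i}$.

Suppose $(\tilde U_i,F_{t_{i-1}})$ has the law of $(U_i,F_{t_{i-1}})$, as it does for $i=1$. Then simulator $i$ and its inputs have the same joint law as in its own experiment. By (F1), $(W_{t_i},\tilde C_i,F_{t_i})$ has the law of $(W_{t_i},C_{t_i},F_{t_i})$ in that experiment. Consequently,
\begin{equation}\label{eq:laws}
(\tilde C_i,\tilde U_{i+1},F_{t_i})\ \text{ has the law of }\ (C_{t_i},U_{i+1},F_{t_i})\ \text{ in the experiment of }\sigma_{i+1}.
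\end{equation}
By induction these statements hold for all $i$. At $r=t_i+1$, data processing gives $I(W_r;W_{r-1}\mid X_r)\le I(W_r;\tilde U_{i+1}\mid X_r)$. All other terms of the cost are unchanged, which proves the cost bound.

\emph{Targets for the pieces.} Fix a target $y$ with deadline $u\in(t_{j-1},t_j]$. Put
\[
\nu=\nu_\sigma(y),\qquad\bar\nu=(1+1/q)^h\nu,\qquad\rho=h\sqrt{N\bar\nu}.
\]
Pass $y$ down through the cuts as follows. If a segment's target has deadline at most the cut time, its left part inherits the target, with unchanged noise, and its right part receives none. Otherwise the right part inherits the target and the left part receives $w$ from Lemma~\ref{lem:cut}(b).

Each piece $i\le j$ thus obtains a target $y_i$ with deadline $u_i$, where $u_i=t_i$ for $i<j$, and $(u_j,y_j)=(u,y)$. Write $\nu_i=\nu_{\sigma_i}(y_i)$. A round multiplies the total noise by at most $1+1/q$. Each $y_i$ arises through at most $h$ replacements, each within $\sqrt{N\bar\nu}$ of the projection of the preceding target. Since the maps $\Pi_r$ are consistent contractions,
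\begin{equation}\label{eq:pieces}
\sum_{i\le j}\nu_i\le\bar\nu,\qquad\|y_i-\Pi_{u_i}y\|\le\rho .
\end{equation}

\emph{Error decomposition.} Compute the functions $\E[y_i\mid U_i,F_{t_{i-1}}]$ and $\E[y_i\mid W_{u_i},F_{u_i}]$ in the experiment of $\sigma_i$. Let $A_i$ and $B_i$ be their values in the joined run, at $(\tilde U_i,F_{t_{i-1}})$ and $(W_{u_i},F_{u_i})$ respectively. For $i<j$ let $Y_i=y_i(\tilde C_i,F_{t_i})$. We predict $y$ by $B_j$, a function of $(W_u,F_u)$. Its error is
\begin{equation}\label{eq:four}
y-B_j=(y-A_1)+\sum_{i\le j}(A_i-B_i)-\sum_{i<j}(Y_i-B_i)+\sum_{i<j}(Y_i-A_{i+1}).
\end{equation}
Each pair in the following sequence is generated from the preceding pair with fresh randomness, so the sequence is a Markov chain:
\begin{equation}\label{eq:chain}
(\tilde U_1,F_{t_0})\to(W_{t_1},F_{t_1})\to(\tilde C_1,F_{t_1})\to(\tilde U_2,F_{t_1})\to\cdots\to(W_u,F_u).
\end{equation}

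\emph{Backward differences.} In the experiment of $\sigma_i$, the target and the simulator are independent given $(U_i,F_{t_{i-1}})$. It follows that $B_i=\E[A_i\mid W_{u_i},F_{u_i}]$ and
\[
\|A_i-B_i\|^2=\V(y_i\mid W_{u_i},F_{u_i})-\nu_i\le\kappa\nu_i,
\]
with $\V$ computed in that experiment. By \eqref{eq:chain}, $A_i-B_i$ has mean zero given $(W_{u_i},F_{u_i})$ and all later pairs. The differences with larger index are functions of later pairs. These differences are therefore orthogonal, and the first sum in \eqref{eq:four} has norm at most $\sqrt{\kappa\bar\nu}$.

\emph{Forward differences.} By the choice of $\tilde C_i$ and (F1), $Y_i-B_i$ has mean zero given $(W_{t_i},F_{t_i})$ and all earlier pairs. Also $\|Y_i-B_i\|^2=\V(y_i\mid W_{t_i},F_{t_i})\le\kappa\nu_i$. These differences are orthogonal too, so the second sum has norm at most $\sqrt{\kappa\bar\nu}$.

\emph{Remaining terms.} Since $\E[y\mid U,F_s]=\E[\Pi_{u_1}y\mid U,F_s]$, \eqref{eq:pieces} gives $\|y-A_1\|\le\sqrt\nu+\rho$. By \eqref{eq:laws}, we may evaluate the last sum termwise in the experiments of the $\sigma_{i+1}$:
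\[
\|Y_i-A_{i+1}\|\le\|y_i-\Pi_{t_i}y_{i+1}\|+\big\|\Pi_{t_i}y_{i+1}-\E[y_{i+1}\mid U_{i+1},F_{t_i}]\big\|\le2\rho+\sqrt{\nu_{i+1}} .
\]
The first term is bounded by \eqref{eq:pieces}. The second is bounded by Jensen's inequality, because $\Pi_{t_i}y_{i+1}=\E[y_{i+1}\mid C_{t_i},U_{i+1},F_{t_i}]$.

Altogether,
\[
\|y-B_j\|\le2\sqrt{\kappa\bar\nu}+2^h\big(2\rho+\sqrt{\bar\nu}\big)\le\big(2\sqrt\kappa+3h2^h\sqrt N\big)\sqrt{\bar\nu}.\qedhere
\]
\end{proof}

\begin{proposition}[Simulating the whole episode]\label{prop:root}
The root has a simulator with cost at most $\Lambda(T)\,T\,\Ir(C)$ and loss at most $\Lambda(T)$.
\end{proposition}
\begin{proof}
Set $d=\lceil\log_{3/2}T\rceil$, $q=\lceil d^{1/3}\rceil$ and $h=\lceil\sqrt d\,\rceil$. After $d$ rounds all pieces have length one. By Lemma~\ref{lem:cut}(a), their simulators have total cost at most
\[
(1+6/q)^d\,T\,\Ir(C)\le e^{6d^{2/3}}\,T\,\Ir(C).
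\]
Add idle rounds to make $h$ groups of $h$ rounds, and apply Lemma~\ref{lem:join} to the groups from the last to the first. The total cost does not increase.

Put $\alpha=2(1+1/q)^{h/2}\ge2$ and $\beta=3h2^h\sqrt N$. Each application gives $\sqrt{\kappa'}+\beta\le\alpha(\sqrt\kappa+\beta)$. The final loss is therefore at most
\[
\alpha^{2h}(\sqrt2+\beta)^2\le4^he^{h^2/q}\cdot25h^24^he^{q^2}=\exp\big(O(d^{2/3})\big).\qedhere
\]
\end{proof}

\subsection{From simulators to realizations}\label{app:finish}
We use the conditional form of the strong functional representation lemma \citep[Theorem~1 and equation~(2)]{li2018}.

\begin{lemma}[Li and El Gamal]\label{lem:sfrl}
Let $A,B,U$ take values in Polish spaces, with $\ell=I(A;B\mid U)<\infty$. There are a variable $\xi$ independent of $(A,U)$ and a function $g$ such that setting $B=g(A,U,\xi)$ gives the prescribed joint law, and
\[
H(B\mid U,\xi)\le\ell+\log(\ell+1)+4 .
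\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Reducing the noise.} Let $\kappa$ be the loss bound of Proposition~\ref{prop:root}, which depends only on $T$, and put $k=\lceil\kappa/\delta\rceil$. Run $k$ copies of $C$ on the same observations with independent randomness. By (F2), this encoder has information rate at most $k\,\Ir(C)$. Let $W$ be its simulator from Proposition~\ref{prop:root}.

Let $y$ be a target of the original encoder with deadline $t$. Put $\psi=\E[y\mid X_{1:T}]$ and $\nu=\V(y\mid X_{1:T})$. The average $\bar y$ of $y$ over the copies has conditional mean $\psi$ and noise $\nu/k$. It is independent of $W$ given $X_{1:T}$. Hence
\[
\V(\psi\mid W_t,F_t)\le\V(\bar y\mid W_t,F_t)\le\kappa\nu/k\le\delta\nu .
\]

\emph{Encoding the updates.} Apply Lemma~\ref{lem:sfrl} at each step to $(A,B,U)=(W_{t-1},W_t,X_t)$, using independent seeds $\xi_t$. This preserves the joint law of the simulator and the observations. For fixed $\xi=\xi_{1:T}$, the result is a realization $W^\xi$, and
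\[
\E_\xi H(W_t^\xi\mid X_t)\le H(W_t\mid X_t,\xi_t)\le2I(W_t;W_{t-1}\mid X_t)+5 .
\]
Summing over $t$ gives the rate bound. Conditioning on $\xi$ cannot increase a prediction error, so
\begin{equation}\label{eq:psi}
\E_\xi\,\V(\psi\mid W^\xi_t,F_t)\le\delta\nu .
\end{equation}
The construction does not depend on $y$. Summing over coordinates therefore extends \eqref{eq:psi} to vector-valued targets.

\emph{Predicting $f$.} Take $y=\E[f\mid C_t,F_t]$ and $b=\|f-\psi\|$. Since $f-\psi$ is a function of $X_{1:T}$, it is orthogonal to $y-\psi$, and $\V(f\mid C_t,F_t)=b^2+\nu$. The triangle inequality, \eqref{eq:psi} and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\E_\xi\,\V(f\mid W^\xi_t,F_t)\le\big(b+\sqrt{\delta\nu}\big)^2\le(1+\delta)(b^2+\nu).
\end{equation}
This is the required error bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A realization has $\Ir(W)=\Hr(W)$, which proves the first inequality.

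For the second, take an encoder that meets $D$ and apply the preceding construction with $\delta/4$. Define $\psi_t,b_t,\nu_t$ as above for $f=\pi_{E,t}$. Both $\pi_{E,t}$ and $\psi_t$ are functions of $X_{1:t}$. By (F1), $F_t$ can be omitted from their prediction errors, and $b_t^2+\nu_t\le D_t$.

Call a seed $\xi$ \emph{good for $t$} if
\[
\V(\psi_t\mid W_t^\xi)\le\delta\nu_t\qquad\text{and}\qquad\Hr(W^\xi)\le4\,\E_{\xi'}\Hr(W^{\xi'}).
\]
By \eqref{eq:psi} and Markov's inequality, this has probability at least $1/2$. For any set of steps, some seed is therefore good for at least half of them. Choosing greedily, at most $1+\log T$ seeds cover every step.

Run their realizations in parallel. The result is one deterministic realization with memory rate at most
\[
4(1+\log T)\big(4\Lambda(T)\,\Ir(C)/\delta+5\big).
\]
At step $t$, a component that is good for $t$ has distortion at most $(1+\delta)D_t$, by the calculation in \eqref{eq:cs}. Absorb the logarithm multiplying $\Ir(C)$ into $\Lambda(T)$ and take the infimum over encoders.
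\end{proof}

\section{Proofs of the consequences and the separation}\label{app:cons}
\subsection{Streaming and general observations}
\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Insert a blank observation after every input, and let the encoder keep its state on blanks. On this Markov sequence of length $2T$, its information rate is at most $I$. Consider the two-action expert that is constant until the last step and then plays $f$. Its final distortion is half the squared error in predicting $f$.

Apply Theorem~\ref{thm:main} with $\delta=1$ and retain only the states that follow blanks. They form a realization on the original inputs, and their average entropy is at most twice the memory rate. This proves both displayed bounds.

If $C_T$ determines $f$ with error probability $\varepsilon$, then $\V(f\mid C_T)\le4\varepsilon$. For $g=\E[f\mid W_T]$, the sign of $g$ errs with probability $\E(1-|g|)/2\le\E(1-g^2)/2\le4\varepsilon$.
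\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
The sequence $X_t=(O_t,Z_t)$ is Markov. Since $Z_t$ is a function of $H_t$, conditioning on $X_t$ in place of $O_t$ increases neither the information rate nor the distortion of an encoder. Apply Theorem~\ref{thm:main} to $X$ to obtain $W$. Then $(Z_t,W_t)$ is a realization driven by $O_t$, and
\[
H(Z_t,W_t\mid O_t)=H(Z_t\mid O_t)+H(W_t\mid X_t).\qedhere
\]
\end{proof}

\subsection{A repeated cue}
\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $x,y$ be independent and uniform in $\mathbb F_2^n$. The episode has five phases of $n$ steps. They display the bits of $y$, blanks, the bits of $x$, blanks, and the bits of $y$ again. The expert plays $0$ until the last step and then plays $\langle x,y\rangle$. The part of $y$ seen so far is an environment summary of at most $n$ bits.

\emph{Information.} The encoder holds a vector $b\in\mathbb F_2^n$, initially uniform, and a bit $z$, initially zero. Whenever it sees $y_i$, it adds $b_iy_i$ to $z$. When it sees $x_i$, it adds $x_i$ to $b_i$. If $b^0$ is the initial vector, the final bit is
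\[
\langle b^0,y\rangle+\langle b^0+x,y\rangle=\langle x,y\rangle .
\]
At every step $b$ is uniform and independent of the history. Only $z$ can add information, so $\Ri(0)\le1$.

\emph{Memory.} Let $W$ be a realization with final distortion at most $1/4$. Put $\chi=(-1)^{\langle x,y\rangle}$ and $g=\E[\chi\mid W_T,O_T]$. The final distortion is $(1-\E[g\chi])/2$, so $\E[g\chi]\ge1/2$.

Choose steps $s$ and $t$ of least state entropy in the first and second blank phases. Then $H(W_s,W_t)\le5\,\Hr(W)$. Each value of $(W_s,W_t)$ defines a rectangle of pairs $(x,y)$, and on this rectangle $g$ depends only on $y$. Orthogonality of the characters of $\mathbb F_2^n$ gives
\[
\big|\E[\alpha(x)\beta(y)\chi]\big|\le2^{-n/2}\|\alpha\|\,\|\beta\|
\]
for all real functions $\alpha,\beta$. A rectangle of probability $p$ thus contributes at most $2^{-n/2}\sqrt p$ to $\E[g\chi]$. This is at most $2^{-n/4}p$ when $p\ge2^{-n/2}$. By Markov's inequality, the remaining rectangles have total probability at most $2H(W_s,W_t)/n$. Hence
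\[
\tfrac12\le2^{-n/4}+10\,\Hr(W)/n,
\]
and $\Hr(W)\ge n/40$ for $n\ge8$.
\end{proof}

\subsection{Closed-loop compression}\label{app:loop}
\begin{proof}[Proof of Theorem~\ref{thm:loop}]
\emph{Independent inputs.} Let $\omega_t$ be a table with independent entries $\omega_t(o,a)\sim P_t(\cdot\mid o,a)$, and let $r_t:\mathcal A\to\{\pm1\}$ be uniformly random. Take all of these independent and set $X_t=(\omega_t,r_t)$. The rule $O_t=\omega_t(O_{t-1},A_{t-1})$ reproduces the environment under any policy. Let $A^E_t$, a function of $\omega_{1:t}$, be the expert's action along its own trajectory, and put
\[
f=\prod_{t=1}^Tr_t(A_t^E).
\]

Running the given policy on the tables defines an encoder with state $(O_t,C_t,A_t,\prod_{s\le t}r_s(A_s))$. Its final sign equals $f$ unless the policy fails. The policy sees the inputs only through its observations, so $C_t$ is independent of $X_{1:t}$ given $H_t$. The information between the encoder's state and $X_{1:t}$ is therefore at most
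\[
I(C_t;H_t\mid O_t)+\log(2|\mathcal O||\mathcal A|).
\]
Corollary~\ref{cor:stream} gives a realization $W$ on the inputs $X_t$ whose average entropy obeys the bound of the theorem and for which $e:=\V(f\mid W_T)\le8\varepsilon$.

\emph{Recovering every action.} Let $M_t=\E[f\mid W_t,X_{t+1:T}]$. The conditioning $\sigma$-fields decrease with $t$, and $M_0=f$. Doob's inequality gives $\|\max_t|M_t-M_T|\|\le2\sqrt e$, so
\[
\E\max_t(f-M_t)^2\le9e .
\]
Let $\hat A_t$ be a most probable value of $A^E_t$ given $(W_{t-1},\omega_t)$. Let $B_t$ be the event that $t$ is the first step with $\hat A_t\ne A_t^E$. This event does not depend on $r_t$.

Draw $X'_{1:t-1}$ from the law of $X_{1:t-1}$ given $W_{t-1}$. Let $f'$ and $A'_t$ be the values of $f$ and $A_t^E$ on $(X'_{1:t-1},X_{t:T})$. Because the inputs are independent, $M_{t-1}$ is the average of $f'$ over this draw, and $\hat A_t$ is a most probable value of $A'_t$. On $B_t$, the draw thus gives $A'_t=A^E_t$ with probability at most $1/2$.

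Now $ff'=\pm r_t(A^E_t)\,r_t(A'_t)$, with a sign that does not depend on $r_t$. Its average over $r_t$ vanishes unless $A'_t=A^E_t$. On $B_t$, with everything except $r_t$ fixed, we obtain $\E_{r_t}[fM_{t-1}]\le1/2$ and hence
\[
\E_{r_t}(f-M_{t-1})^2=\E_{r_t}(1-fM_{t-1})^2\ge\tfrac14 .
\]
The events $B_t$ are disjoint, so
\[
\sum_t\Pr(B_t)\le4\,\E\max_t(f-M_t)^2\le36e\le288\varepsilon .
\]

\emph{Acting without the tables.} The new policy stores $(W_t,O_t,A_t)$. At step $t$ it draws a private table and a private $r_t$, and overwrites the entry at $(O_{t-1},A_{t-1})$ with the observed $O_t$. Using the result as $X_t$, it plays $A_t=\hat A_t$ and updates $W$. Given the earlier inputs, $X_t$ has exactly the law prescribed above, so the entropy and error bounds apply. Up to its first mistake the policy follows the expert's trajectory. It therefore fails with probability at most $288\varepsilon$.

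Finally, conditioning on the private draws does not increase average entropy. By Markov's inequality, some fixed value of these draws keeps both the failure probability and the memory rate within three times their bounds. Fixing that value makes the policy deterministic.
\end{proof}

\end{document}
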